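\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\hypersetup{colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb R}
\newcommand{\Cplus}{\mathbb C_+}
\newcommand{\Hq}{\mathbb H}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Pc}{\mathcal P_c}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Entropic Inequalities for Weighted Sums in Free Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

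\begin{document}
\maketitle

\begin{abstract}
We study how the free entropy $\Sigma$ of a weighted sum of bounded, self-adjoint, freely independent random variables depends on the weights. Our main result is that equal weights are optimal for two free copies $X,X'$ of any such variable:
\[
\Sigma\bigl(\sqrt\lambda\,X+\sqrt{1-\lambda}\,X'\bigr)\le\Sigma\Bigl(\frac{X+X'}{\sqrt2}\Bigr),\qquad 0\le\lambda\le1 .
\]
If $\lambda\ne1/2$ and the right-hand side is finite, equality characterizes the semicircle laws. The corresponding inequality for Shannon's entropy is false. For $n$ copies, we prove that equal weights are optimal within a restricted class of nonnegative weights, and that they are optimal among all real unit weight vectors up to the additive constant $\frac12\log(2e)$. We also prove a fractional Jensen inequality for free convolution powers of order at least two, which contains the inequality $\Sigma(X-X')\ge\Sigma(X+X')$. The proofs use a representation of free entropy through Newtonian potentials on the quaternions.
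\end{abstract}

\tableofcontents

\section{Introduction}

Write $H(X)=-\int f\log f$ for the Shannon entropy of a real random variable $X$ with density $f$. Let $X'$ be an independent copy of $X$. By the entropy power inequality of Shannon and Stam \cite{Shannon,Stam}, the function
\begin{equation}\label{eq:classical}
\lambda\longmapsto H\bigl(\sqrt\lambda\,X+\sqrt{1-\lambda}\,X'\bigr),\qquad 0\le\lambda\le1,
\end{equation}
is smallest at the endpoints. Artstein, Ball, Barthe and Naor \cite{ABBN} proved that the entropy of a normalized sum of independent copies increases with the number of terms, and Madiman and Barron \cite{MB} extended their inequalities to general families of subset sums. These results suggest that entropy grows when the weights become more even, and in particular that \eqref{eq:classical} is largest at $\lambda=1/2$.

This is false. Ball, Nayar and Tkocz \cite{BNT} gave a counterexample, and conjectured that \eqref{eq:classical} is concave when $X$ is log-concave. Eskenazis, Nayar and Tkocz \cite{ENT} proved that equal weights are optimal for Gaussian mixtures. In that class the entropy is even Schur-concave in the squared weights, a property which fails for general log-concave laws \cite{MNT}. Without assumptions on the law, the maximum of \eqref{eq:classical} can exceed its value at $1/2$ by an arbitrarily large amount (Example~\ref{ex:classical}). Signs also matter: $H(X+X')-H(X-X')$ is unbounded in both directions \cite{LP}.

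In free probability, the entropy of a bounded self-adjoint random variable $X$ with law $\mu$ is Voiculescu's logarithmic energy \cite{V93}. Omitting an additive constant, it is
\[
\Sigma(X)=\Sigma(\mu)=\iint\log|x-y|\,d\mu(x)\,d\mu(y)\in[-\infty,\infty).
\]
The free entropy power inequality is due to Szarek and Voiculescu \cite{SV}. Shlyakhtenko \cite{S07} proved that $\Sigma$ increases along the free central limit theorem, and Shlyakhtenko and Tao \cite{ST} extended this to real convolution powers. These theorems run parallel to the classical ones.

A Boolean counterpart of the theory has been developed by C\'ebron and Pan \cite{CP} and by Pan \cite{Pan}. The proof of the fractional Stam inequality in \cite{Pan} is quite different from the classical and free arguments. It writes the Boolean Fisher information as the integral of a convex function of the transform that linearizes Boolean convolution, and then applies Jensen's inequality to suitable convolution powers. This leads one to ask whether free entropy has a representation of the same kind. We show that it does, and use it to prove free entropy inequalities whose classical analogues are false.

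Throughout the paper, \emph{all noncommutative random variables are bounded and self-adjoint}. Our main result locates the maximum of the free version of \eqref{eq:classical}, with no further assumption on the law.

\begin{theorem}\label{thm:two}
Let $X$ and $X'$ be free and identically distributed. For every $\lambda\in[0,1]$,
\begin{equation}\label{eq:two}
\Sigma\bigl(\sqrt\lambda\,X+\sqrt{1-\lambda}\,X'\bigr)\le\Sigma\Bigl(\frac{X+X'}{\sqrt2}\Bigr).
\end{equation}
If $\lambda\neq1/2$ and the right-hand side is finite, then equality holds if and only if $X$ is semicircular.
\end{theorem}

Here a semicircular variable may have any mean and any positive variance. Theorem~\ref{thm:two} is the case $n=2$ of the following statement.

\begin{theorem}\label{thm:many}
Let $n\ge2$ and let $X_1,\dots,X_n$ be free and identically distributed. Let $a_1,\dots,a_n\ge0$ satisfy $\sum_ia_i^2=1$, put $a_*=\max_ia_i$, and assume that
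\begin{equation}\label{eq:condition}
a_i\,a_*\le\frac1n\qquad\text{whenever }a_i\ne a_* .
\end{equation}
Then
\begin{equation}\label{eq:many}
\Sigma\Bigl(\sum_{i=1}^na_iX_i\Bigr)\le\Sigma\Bigl(\frac1{\sqrt n}\sum_{i=1}^nX_i\Bigr).
\end{equation}
If the $a_i$ are not all equal and the right-hand side is finite, then equality holds if and only if $X_1$ is semicircular.
\end{theorem}

Condition \eqref{eq:condition} holds when the weights take two values $a<a_*$ and the larger one occurs at least as often as the smaller one, because then $aa_*\le(a^2+a_*^2)/2\le1/n$. In particular it is automatic for $n=2$. The choice $(0,a_*,\dots,a_*)$ gives back Shlyakhtenko's monotonicity theorem in one variable.

The next result is a free form of the Jensen argument of \cite{Pan}, and it allows different laws. Write $[n]=\{1,\dots,n\}$. Positive numbers $(\beta_A)_{A\in\mathcal C}$, indexed by a family $\mathcal C$ of nonempty subsets of $[n]$, form a fractional partition when $\sum_{A\ni i}\beta_A=1$ for each $i\in[n]$.

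\begin{theorem}\label{thm:jensen}
Let $X_1,\dots,X_n$ be free, and let $\mu_A$ be the law of $\sum_{i\in A}X_i$. Let $(\beta_A)_{A\in\mathcal C}$ be a fractional partition, and let $0<\theta_A\le\beta_A/2$ satisfy $\sum_A\theta_A=1$. Then
\begin{equation}\label{eq:jensen}
\Sigma(\mu_{[n]})\ge\sum_{A\in\mathcal C}\theta_A\,\Sigma\bigl(\mu_A^{\boxplus\beta_A/\theta_A}\bigr).
\end{equation}
\end{theorem}

The simplest case is $2\Sigma(\mu\boxplus\nu)\ge\Sigma(\mu\boxplus\mu)+\Sigma(\nu\boxplus\nu)$. It gives $\Sigma(X-X')\ge\Sigma(X+X')$ for free copies, in contrast with \cite{LP}. The lower bound $2$ on the exponents $\beta_A/\theta_A$ cannot be decreased (Example~\ref{ex:threshold}).

Finally, for arbitrary real weights, equal weights are optimal up to a constant that depends neither on the law nor on the number of summands.

\begin{theorem}\label{thm:all}
Let $n\ge2$, let $X_1,\dots,X_n$ be free and identically distributed, and put $S_n=n^{-1/2}\sum_iX_i$. For all real $a_1,\dots,a_n$ with $\sum_ia_i^2=1$,
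\begin{equation}\label{eq:all}
\Sigma(S_n)+\frac1n\sum_{i=1}^n\log\bigl|\sqrt n\,a_i\bigr|
\le\Sigma\Bigl(\sum_{i=1}^na_iX_i\Bigr)
\le\Sigma(S_n)+\frac12\log(2e).
\end{equation}
\end{theorem}

For $n=2$ the lower bound is attained by the Rademacher law (Example~\ref{ex:rademacher}). The constant in the upper bound cannot be replaced by zero when negative weights are allowed (Example~\ref{ex:signs}), but we do not claim that it is optimal. We do not know whether \eqref{eq:many} holds for all nonnegative weights when $n\ge3$, nor whether the left-hand side of \eqref{eq:two} is monotone on $[0,1/2]$.

Our method attaches to each law a function $p_\mu$ on the upper half-plane which is additive under free convolution, up to truncation at $1$. For $n\ge2$, the entropy of $\mu^{\boxplus n}$ is a concave integral functional of $p_\mu$. When the half-plane is rotated about the real axis to fill $\R^4$, the function $p_\mu$ becomes superharmonic and the functional becomes invariant under all rotations of $\R^4$. Concavity therefore gives one upper bound on the entropy of a weighted sum for each rotation. A minimum principle shows that a suitable average of these bounds is \eqref{eq:many}.

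Several ingredients are classical. The sums over preimages in Section~\ref{sec:heights} are variants of the Nevanlinna counting function, and we use Littlewood's inequality and the change of variables familiar from the theory of composition operators \cite{Shapi}. Their addition rule has the same form as the rule of Bercovici and Voiculescu \cite{BV} for the atoms of a free convolution. The passage from holomorphic functions to axially symmetric harmonic functions on the quaternions goes back to Fueter \cite{Fueter}.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:prelim} sets up the representation of free entropy and the potential theory that accompanies it. Section~\ref{sec:equal} contains the minimum principle and the proofs of Theorems~\ref{thm:two} and~\ref{thm:many}. Theorems~\ref{thm:jensen} and~\ref{thm:all} are proved in Section~\ref{sec:jensen}, together with examples on their sharpness.

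\section{Preliminaries}\label{sec:prelim}

\subsection{Free convolution and subordination}

Let $\Pc$ be the set of compactly supported probability measures on $\R$. For $\mu\in\Pc$ and $z\in\Cplus$, put
\[
G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad F_\mu(z)=\frac1{G_\mu(z)},\qquad K_\mu(z)=z-F_\mu(z).
\]
Then $\Im K_\mu\le0$. The function $F_\mu$ extends to a conformal map near $\infty$ which is real on the real axis and satisfies $F_\mu(z)=z+O(1)$. We write $D_a\mu$ for the image of $\mu$ under $x\mapsto ax$, so that $\Sigma(D_a\mu)=\Sigma(\mu)+\log|a|$. The centered semicircle law of variance $s$ is denoted by $\sigma_s$. For $z,w\in\Cplus$, one has $F_{\sigma_s}(z)=w$ if and only if $z=w+s/w$.

The powers $\mu^{\boxplus t}\in\Pc$ exist for all real $t\ge1$ \cite{NS}. We use subordination in the following form \cite{Biane,BB04,BB07}. For $\mu_1,\mu_2\in\Pc$, there are holomorphic self-maps $\omega_1,\omega_2$ of $\Cplus$ with
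\begin{equation}\label{eq:sub}
F_{\mu_1\boxplus\mu_2}(z)=F_{\mu_1}(\omega_1(z))=F_{\mu_2}(\omega_2(z))=\omega_1(z)+\omega_2(z)-z.
\end{equation}
For $\mu\in\Pc$ and $t\ge1$, there is a holomorphic self-map $\omega$ of $\Cplus$ with
\begin{equation}\label{eq:subpower}
F_{\mu^{\boxplus t}}(z)=F_\mu(\omega(z)),\qquad z=t\omega(z)-(t-1)F_\mu(\omega(z)).
\end{equation}

\subsection{A counting representation of free entropy}\label{sec:heights}

Let $\mu\in\Pc$ and $w\in\Cplus$, and let $z_1,z_2,\dots$ be the distinct solutions of $F_\mu(z)=w$ in $\Cplus$. We call the numbers
\[
c_j=\frac{\Im z_j}{\Im w}
\]
the \emph{heights} of $\mu$ at $w$. The list may be empty, finite or countable. Define
\[
Q_\mu(w)=\sum_jc_j^2,\qquad p_\mu(w)=1-\sup_jc_j,
\]
with $\sup\emptyset=0$. Clearly
\begin{equation}\label{eq:Qp}
Q_\mu\ge(1-p_\mu)^2 .
\end{equation}

\begin{lemma}\label{lem:heights}
Let $\mu,\mu_1,\dots,\mu_n\in\Pc$ and $t_1,\dots,t_n\ge1$.
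\begin{enumerate}[label=\textup{(\roman*)}]
\item At each $w\in\Cplus$, the heights of $\mu$ have sum at most $1$.
\item The heights of $\nu=\mu_1^{\boxplus t_1}\boxplus\dots\boxplus\mu_n^{\boxplus t_n}$ at $w$ are the positive members of the family
\[
1-\sum_{i=1}^nt_i\bigl(1-c^{(i)}_{j_i}\bigr),
\]
indexed by $(j_1,\dots,j_n)$, where $(c^{(i)}_j)_j$ are the heights of $\mu_i$ at $w$. In particular,
\[
p_\nu=\min\Bigl(1,\sum_it_i\,p_{\mu_i}\Bigr).
\]
\item For large $|w|$ we have $p_\mu(w)=1-\Im F_\mu^{-1}(w)/\Im w=O(|w|^{-2})$, where $F_\mu^{-1}$ is the inverse of $F_\mu$ near $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $(F_\mu-w)/(F_\mu-\bar w)$ is bounded by $1$ on $\Cplus$ and vanishes at each $z_j$. For any finite set $J$ of indices, it follows that
\[
\left|\frac{F_\mu(iy)-w}{F_\mu(iy)-\bar w}\right|\le\prod_{j\in J}\left|\frac{iy-z_j}{iy-\bar z_j}\right| .
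\]
Take logarithms, multiply by $y$ and let $y\to\infty$. This gives $\sum_{j\in J}\Im z_j\le\Im w$.

(ii) It suffices to treat one convolution and one power. If $F_{\mu_1\boxplus\mu_2}(z)=w$, then by \eqref{eq:sub} the points $u_i=\omega_i(z)$ satisfy
\begin{equation}\label{eq:fibre}
F_{\mu_1}(u_1)=F_{\mu_2}(u_2)=w,\qquad z=u_1+u_2-w .
\end{equation}
Conversely, suppose that $u_1,u_2,z\in\Cplus$ satisfy \eqref{eq:fibre}. Both $u_1$ and $\omega_1(z)$ are fixed by the holomorphic map $u\mapsto z-K_{\mu_2}(z-K_{\mu_1}(u))$. This map sends $\Cplus$ into $\{\Im u\ge\Im z\}$, so it has at most one fixed point by the Schwarz lemma. Hence $u_1=\omega_1(z)$, $u_2=\omega_2(z)$ and $F_{\mu_1\boxplus\mu_2}(z)=w$. The solutions $z$ are thus in bijection with the pairs $(u_1,u_2)$ of preimages of $w$ for which $u_1+u_2-w\in\Cplus$. Taking imaginary parts gives the claim. For a power, argue in the same way with \eqref{eq:subpower} and the map $u\mapsto z-(t-1)K_\mu(u)$.

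(iii) Near $\infty$ we have $F_\mu^{-1}(w)=w+\sum_{k\ge0}r_kw^{-k}$ with real $r_k$. Since $|\Im w^{-k}|\le k|w|^{-k-1}\Im w$, this preimage has height $1+O(|w|^{-2})$. By (i), it is the largest height when $|w|$ is large.
\end{proof}

Define a measure on $\Cplus$ by
\[
d\kappa(w)=\frac2\pi\,\frac{(\Im w)^2}{|w|^4}\,dA(w)=\frac2\pi\sin^2\vartheta\,d\vartheta\,\frac{dr}r,\qquad w=re^{i\vartheta},
\]
where $dA$ is the area measure.

\begin{lemma}\label{lem:formula}
For every $\mu\in\Pc$,
\begin{equation}\label{eq:formula}
\Sigma(\mu)=\int\bigl(\mathbf 1_{\{|w|>1\}}-Q_\mu(w)\bigr)\,d\kappa(w)-1\ \in[-\infty,\infty).
\end{equation}
\end{lemma}

\begin{proof}
The positive part of the integrand is integrable by \eqref{eq:Qp} and Lemma~\ref{lem:heights}(iii). Write $G=G_\mu$, $F=F_\mu$ and $z=x+iy$. The change of variables $w=F(z)$ gives
\begin{equation}\label{eq:cov}
\int_{|w|<R}Q_\mu\,d\kappa=\frac2\pi\int_{|F(z)|<R}y^2|G'(z)|^2\,dA(z).
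\end{equation}
Set $\ell(y)=\iint\log|2y+i(s-t)|\,d\mu(s)\,d\mu(t)$. By the residue theorem,
\[
\int_\R|G'(x+iy)|^2\,dx=\iint\frac{4\pi}{(2y+i(s-t))^3}\,d\mu(s)\,d\mu(t)=\frac\pi4\,\ell'''(y),
\]
and therefore
\[
\frac2\pi\int_{\varepsilon<y<R}y^2|G'|^2\,dA=\Bigl[\tfrac12y^2\ell''(y)-y\ell'(y)+\ell(y)\Bigr]_\varepsilon^R .
\]
As $y\downarrow0$ we have $\ell(y)\downarrow\Sigma(\mu)$. The quantities $y\ell'(y)$ and $y^2\ell''(y)$ are bounded. They tend to $0$ if $\mu$ has no atoms, which is the case when $\Sigma(\mu)>-\infty$. Hence, as $R\to\infty$,
\[
\frac2\pi\int_{0<y<R}y^2|G'|^2\,dA=\log(2R)-\frac32-\Sigma(\mu)+o(1),
\]
both sides being $+\infty$ when $\Sigma(\mu)=-\infty$. Since $|G'(z)|^2=|z|^{-4}(1+O(|z|^{-1}))$ at infinity, the region $\{y<R<|z|\}$ contributes
\[
-\frac2\pi\int_0^\pi\sin^2\vartheta\,\log\sin\vartheta\,d\vartheta+o(1)=\log2-\frac12+o(1).
\]
The half-disc $\{|z|<R\}$ thus contributes $\log R-1-\Sigma(\mu)+o(1)$.

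Finally we compare this half-disc with the set $\{|F|<R\}$ in \eqref{eq:cov}. Outside a fixed large half-disc, the two sets differ only within an annulus of bounded width around $|z|=R$, which contributes $O(1/R)$. Inside the fixed half-disc, monotone convergence applies. It follows that $\log R-\int_{|w|<R}Q_\mu\,d\kappa\to\Sigma(\mu)+1$, which is \eqref{eq:formula}.
\end{proof}

We say that a law is \emph{smoothed} if it has the form $\mu\boxplus\sigma_s$ with $\mu\in\Pc$ and $s>0$. By Lemma~\ref{lem:heights}(ii), the heights of $\mu\boxplus\sigma_s$ are the positive numbers among the $c_j-s|w|^{-2}$. Consequently
\begin{equation}\label{eq:smooth}
p_{\mu\boxplus\sigma_s}(w)=\min\bigl(1,\,p_\mu(w)+s|w|^{-2}\bigr),\qquad
\Sigma(\mu\boxplus\sigma_s)\downarrow\Sigma(\mu)\quad\text{as }s\downarrow0,
\end{equation}
where the limit follows from \eqref{eq:formula} by monotone convergence. For a smoothed law, $p=1$ and $Q=0$ near $w=0$, so its entropy is finite.

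\subsection{A quaternionic representation}

Identify $\R^4$ with the quaternions $\Hq$, and let $\Sph$ be the unit sphere. For $w\in\Hq$, let $\Re w$ and $\Im w$ be its scalar and vector parts. We regard a function $f$ on $\Cplus$ as a function on $\Hq\setminus\R$ by setting $f(w)=f(\Re w+i|\Im w|)$. The measure $\kappa$ is the image of
\[
\frac{dw}{2\pi^2|w|^4}
\]
under this identification, and we denote the latter measure by $\kappa$ too. It is invariant under $w\mapsto kw$ for each $k\in\Sph$. Formula \eqref{eq:formula} can now be read on $\Hq$. Directly from the definitions,
\begin{equation}\label{eq:dilation}
p_{D_a\mu}(w)=p_\mu(w/a),\qquad a\in\R\setminus\{0\},\quad w\in\Hq\setminus\R.
\end{equation}

For a probability measure $M$ with compact support in $\Hq\setminus\{0\}$, define
\[
P_M(x)=\int\frac{|\zeta|^2}{|x-\zeta|^2}\,dM(\zeta),\qquad
h_M(x)=\int\frac{dM(\zeta)}{|x-\zeta|^2},\qquad
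L_M(x)=\int\log\frac{|x-\zeta|}{|\zeta|}\,dM(\zeta).
\]
We call $M$ \emph{admissible} if $P_M\le1$ everywhere on $\Hq$. An admissible measure has no atoms. Recall that $\Delta|x|^{-2}=-4\pi^2\delta_0$ in $\R^4$.

\begin{lemma}\label{lem:riesz}
For every smoothed law $\mu$ there is an admissible measure $M_\mu$ such that $p_\mu=P_{M_\mu}$ on $\Hq\setminus\R$.
\end{lemma}

\begin{proof}
For $w\in\Cplus$, let $\eta(w)=(1-p_\mu(w))\Im w$. This is the largest imaginary part of a preimage of $w$, or $0$ if there is none. It is lower semicontinuous because $F_\mu$ is an open map. It is upper semicontinuous because $F_\mu(z)\to\infty$ as $z\to\infty$.

Suppose that $\eta(w_0)=\Im z_0>0$ with $F_\mu(z_0)=w_0$. For $w$ near $w_0$, take the mean of the roots of $F_\mu(z)=w$ near $z_0$, counted with multiplicity. This mean is holomorphic in $w$, and its imaginary part is at most $\eta(w)$, with equality at $w_0$. So $\eta$ has the local submean property at $w_0$. The property is trivial where $\eta=0$, and hence $\eta$ is subharmonic on $\Cplus$.

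For a function $f$ on $\Cplus$, lifted to $\Hq\setminus\R$, one has
\begin{equation}\label{eq:lift}
\Delta_{\R^4}\Bigl(\frac f{|\Im w|}\Bigr)=\frac{\Delta_{\R^2}f}{|\Im w|}.
\end{equation}
Thus $p_\mu$ is superharmonic on $\Hq\setminus\R$, with values in $[0,1]$. A line is polar in $\R^4$, so $p_\mu$ has a unique superharmonic extension to $\Hq$, again with values in $[0,1]$ \cite[Chapter~5]{AG}. The extension equals $1$ near $0$. By Lemma~\ref{lem:heights}(iii), it is harmonic for large $|w|$ and tends to $0$ at infinity. By the Riesz decomposition theorem \cite[Chapter~4]{AG}, it equals $\int|w-\zeta|^{-2}\,dM'(\zeta)$ for a positive measure $M'$ with compact support in $\Hq\setminus\{0\}$. Put $dM_\mu=|\zeta|^{-2}dM'$. Evaluating at $w=0$ shows that $M_\mu$ has mass $1$.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $M$ be admissible, and write $P,h,L$ for $P_M,h_M,L_M$. Then $h$ is bounded, $L$ is of class $C^1$, and
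\begin{align}
x\cdot\nabla L(x)&=\tfrac12\bigl(1-P(x)+|x|^2h(x)\bigr),\label{eq:radial}\\
\Delta\bigl(|x|^{-2}L(x)\bigr)&=-2|x|^{-4}\bigl(1-P(x)\bigr)\quad\text{as distributions on }\Hq\setminus\{0\},\label{eq:laplace}\\
L(x)&=\int\bigl(1-P(w)\bigr)\frac{|x|^2}{|w-x|^2}\,d\kappa(w).\label{eq:kernel}
\end{align}
\end{lemma}

\begin{proof}
The support of $M$ stays away from $0$, so $h\le CP\le C$. The functions $\zeta\mapsto|x-\zeta|^{-1}$ are then bounded in $L^2(M)$, uniformly in $x$. It follows that $L$ is $C^1$ and may be differentiated under the integral. The identity $2x\cdot(x-\zeta)=|x-\zeta|^2+|x|^2-|\zeta|^2$ gives \eqref{eq:radial}. Next, $\Delta L=2h$ and
\[
\Delta(|x|^{-2}L)=|x|^{-4}\bigl(|x|^2\Delta L-4\,x\cdot\nabla L\bigr),
\]
which gives \eqref{eq:laplace}.

Near $0$ the function $1-P$ is harmonic and nonnegative, and it vanishes at $0$. So it vanishes near $0$. After division by $|x|^2$, the right-hand side of \eqref{eq:kernel} is therefore a bounded continuous Newtonian potential which tends to $0$ at infinity and has Laplacian $-2|x|^{-4}(1-P)$. Its difference with $|x|^{-2}L$ is harmonic on $\Hq\setminus\{0\}$, is $O(|x|^{-1})$ at $0$, and tends to $0$ at infinity. The singularity at $0$ is removable, and the difference vanishes.
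\end{proof}

\section{Optimality of equal weights}\label{sec:equal}

Fix $n\ge2$ and $\mu\in\Pc$. For a nonzero vector $a\in\R^n$, set
\[
\nu_a=D_{a_1}\mu\boxplus\dots\boxplus D_{a_n}\mu,\qquad\gamma_a=1-p_{\nu_a}.
\]
For $a=(1,\dots,1)$ we simply write $\nu=\mu^{\boxplus n}$ and $\gamma=(1-np_\mu)_+$. At most one height of $\mu$ exceeds $1/2$. By Lemma~\ref{lem:heights}(ii), $\nu$ has at most one height at each point, so that
\begin{equation}\label{eq:onesheet}
Q_\nu=\gamma^2 .
\end{equation}

\subsection{A family of supporting inequalities}

\begin{lemma}\label{lem:support}
Assume that $\mu$ is smoothed. There is an admissible measure $\Xi$ such that $L=L_\Xi$ satisfies
\begin{equation}\label{eq:support}
\Sigma(\nu)-\Sigma(\nu_a)\ge2\sum_{i=1}^n\bigl(L(1)-L(a_ik)\bigr)+\int\bigl(\gamma_a(k^{-1}w)-\gamma(w)\bigr)^2\,d\kappa(w)
\end{equation}
for all nonzero $a\in\R^n$ and all $k\in\Sph$. Moreover,
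\begin{equation}\label{eq:firstorder}
L(1)=\min_{\Sph}L,\qquad 1-P_\Xi(1)+h_\Xi(1)=\frac1n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi$ be the image of $M_\nu\otimes M_\mu$ under $(v,y)\mapsto vy^{-1}$. For $\zeta=vy^{-1}$, multiplicativity of the quaternionic norm gives $|x-\zeta|/|\zeta|=|xy-v|/|v|$. Hence
\[
P_\Xi(x)=\int P_{M_\nu}(xy)\,dM_\mu(y)\le1,\qquad L(x)=\int L_{M_\nu}(xy)\,dM_\mu(y).
\]
So $\Xi$ is admissible. By \eqref{eq:kernel} and Tonelli's theorem, for $x\ne0$,
\begin{equation}\label{eq:correlation}
L(x)=\iint\gamma(w)\frac{|xy|^2}{|w-xy|^2}\,d\kappa(w)\,dM_\mu(y)=\int\gamma(w)\,p_\mu(x^{-1}w)\,d\kappa(w).
\end{equation}
Also $L(0)=0$.

Put $u(w)=1-\sum_{i:\,a_i\ne0}p_\mu((a_ik)^{-1}w)$. By Lemma~\ref{lem:heights}(ii) and \eqref{eq:dilation}, we have $u_+(w)=\gamma_a(k^{-1}w)$. Using \eqref{eq:Qp}, then $u_+\ge u$ and $\gamma^2=\gamma(1-np_\mu)$, we obtain
\begin{align*}
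Q_{\nu_a}(k^{-1}w)-\gamma^2
&\ge u_+^2-\gamma^2=2\gamma(u_+-\gamma)+(u_+-\gamma)^2\\
&\ge2\gamma\,(u-1+np_\mu)+(u_+-\gamma)^2 .
\end{align*}
Integrate with respect to $\kappa$. By \eqref{eq:formula}, \eqref{eq:onesheet} and the invariance of $\kappa$, the left-hand side integrates to $\Sigma(\nu)-\Sigma(\nu_a)$. By \eqref{eq:correlation}, the result is \eqref{eq:support}.

Taking $a=(1,\dots,1)$ in \eqref{eq:support} gives $L(k)\ge L(1)$. Taking $k=1$ and $a=(c,\dots,c)$ with $c>0$ gives $2n(L(c)-L(1))\ge\log c$, with equality at $c=1$. The radial derivative of $L$ at $1$ is therefore $1/(2n)$, and \eqref{eq:radial} yields the second part of \eqref{eq:firstorder}.
\end{proof}

\subsection{A minimum principle}

To use \eqref{eq:support}, we need to compare $L$ on the unit sphere with $L$ on larger and smaller spheres. The next lemma does this for two reciprocal radii.

\begin{lemma}\label{lem:shell}
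For each $b>1$ there is a probability measure $\pi_b$ on $\Sph$, equivalent to the uniform measure, with the following property. If $\Xi$ is admissible and $L=L_\Xi$ satisfies $L(1)=\min_\Sph L$, then $L_0=L-L(1)$ satisfies
\[
\int_\Sph\bigl(L_0(bk)+b^2L_0(k/b)\bigr)\,d\pi_b(k)\le0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:laplace}, the continuous function $|x|^{-2}L_0(x)$ is superharmonic on $\Hq\setminus\{0\}$. So is its Kelvin transform $L_0(x/|x|^2)$. Let $W$ be their sum, and let $E(k)=L_0(bk)+b^2L_0(k/b)$. Then
\[
W(1)=0,\qquad W(bk)=b^{-2}E(k),\qquad W(k/b)=E(k).
\]
Let $\varpi$ be the harmonic measure of the shell $\{1/b<|x|<b\}$ at the point $1$. Superharmonicity gives
\[
0=W(1)\ge\int W\,d\varpi=\int\frac{E(x/|x|)}{b|x|}\,d\varpi(x).
\]
Take for $\pi_b$ the normalized image of $|x|^{-1}d\varpi(x)$ under $x\mapsto x/|x|$. It is equivalent to the uniform measure because $\varpi$ has a positive density on each boundary sphere.
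\end{proof}

If $a^2+b^2=2$ and $b>1$, then $a<1/b$, so reciprocal radii are not enough. The gap is closed by the following Harnack-type estimate, which is the main step of the proof.

\begin{lemma}\label{lem:harnack}
Let $\Xi$ be admissible, $L=L_\Xi$ and $m=\min_\Sph L$. For every $k\in\Sph$, the function
\[
r\longmapsto\frac{L(rk)-m}{1-r^2}
\]
is nondecreasing on $[0,1)$.
\end{lemma}

\begin{proof}
Write $P=P_\Xi$, $h=h_\Xi$ and $r=|x|$. On the open unit ball of $\R^4$, consider the operator
\[
\mathcal H=\Delta+\frac4{1-r^2}\,x\cdot\nabla .
\]
Up to a positive factor, it is the Laplacian of the hyperbolic metric. It satisfies the minimum principle. For continuous boundary data $f$, its Dirichlet problem is solved by $x\mapsto\int f\,d\Pi_x$, where $\Pi_x$ is the probability measure on $\Sph$ with density $(1-r^2)^3|x-k|^{-6}$ with respect to the uniform one \cite{Stoll}.

\medskip
\noindent\textbf{An auxiliary function.} For $\zeta\ne0$, set
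\[
U_\zeta(x)=\log\frac{|x-\zeta|^2}{|\zeta|^2}+\frac{1-r^2}2\,f_\zeta(x),\qquad
f_\zeta(x)=1+\frac{1-|\zeta|^2}{|x-\zeta|^2}.
\]
Away from $x=\zeta$ we have
\[
\mathcal H\log|x-\zeta|^2=\frac4{|x-\zeta|^2}+\frac4{1-r^2}\Bigl(1+\frac{r^2-|\zeta|^2}{|x-\zeta|^2}\Bigr)=\frac{4f_\zeta}{1-r^2}.
\]
Since $\Delta f_\zeta=0$ there, we also have
\[
\mathcal H\bigl((1-r^2)f_\zeta\bigr)=-8f_\zeta-4\,x\cdot\nabla f_\zeta+4\,x\cdot\nabla f_\zeta-\frac{8r^2}{1-r^2}f_\zeta=-\frac{8f_\zeta}{1-r^2}.
\]
Thus $\mathcal HU_\zeta=0$ away from $\zeta$. If $|\zeta|>1$, then $U_\zeta$ is continuous on the closed ball. If $|\zeta|<1$, it is continuous there except at $\zeta$, where it tends to $+\infty$. In both cases the minimum principle gives
\begin{equation}\label{eq:poisson}
U_\zeta(x)\ge\int_\Sph\log\frac{|k-\zeta|^2}{|\zeta|^2}\,d\Pi_x(k),\qquad|x|<1,\ x\ne\zeta .
\end{equation}
For fixed $x$, both sides are continuous in $\zeta$ near $\Sph$, so \eqref{eq:poisson} also holds for $|\zeta|=1$. Integrating it with respect to $\Xi$, which has no atoms, we find
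\begin{equation}\label{eq:U}
U(x):=2L(x)+\frac{1-r^2}2\bigl(1-P(x)+h(x)\bigr)\ge2\int_\Sph L\,d\Pi_x\ge2m .
\end{equation}

\medskip
\noindent\textbf{The radial derivative.} By \eqref{eq:radial},
\begin{align*}
(1-r^2)^2\,r\,\partial_r\Bigl(\frac{L-m}{1-r^2}\Bigr)
&=\frac{1-r^2}2\bigl(1-P+r^2h\bigr)+2r^2(L-m)\\
&=r^2(U-2m)+\frac{(1-r^2)^2}2\,(1-P).
\end{align*}
The first term is nonnegative by \eqref{eq:U}, and the second by admissibility.
\end{proof}

\subsection{The entropy inequality and its equality case}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:many}]
It is enough to prove Theorem~\ref{thm:many}, and we may assume that the weights are not all equal. Let $\mu$ be the law of $X_1$. Multiply the weights by $\sqrt n$. Then $\sum_ia_i^2=n$, the largest weight $b$ exceeds $1$, and by \eqref{eq:condition} every weight different from $b$ lies in $[0,1/b]$. We shall prove the stronger inequality
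\begin{equation}\label{eq:remainder}
\Sigma(\nu)-\Sigma(\nu_a)\ge\int_\Sph\int\bigl(\gamma_a(k^{-1}w)-\gamma(w)\bigr)^2\,d\kappa(w)\,d\pi_b(k)
\end{equation}
for smoothed $\mu$.

\medskip
\noindent\textbf{Smoothed laws.} Take $L$ from Lemma~\ref{lem:support} and put $L_0=L-L(1)$. Let $l$ be the number of weights equal to $b$, so that $\sum_{a_i\ne b}(1-a_i^2)=l(b^2-1)$. By \eqref{eq:firstorder} and Lemma~\ref{lem:harnack}, for each $k\in\Sph$,
\[
\sum_{a_i\ne b}L_0(a_ik)\le\sum_{a_i\ne b}\frac{1-a_i^2}{1-b^{-2}}\,L_0(k/b)=l\,b^2L_0(k/b).
\]
Adding the $l$ remaining terms and applying Lemma~\ref{lem:shell}, we get
\[
\int_\Sph\sum_{i=1}^nL_0(a_ik)\,d\pi_b(k)\le l\int_\Sph\bigl(L_0(bk)+b^2L_0(k/b)\bigr)\,d\pi_b(k)\le0 .
\]
Integrating \eqref{eq:support} with respect to $\pi_b$ now gives \eqref{eq:remainder}.

\medskip
\noindent\textbf{General laws.} Replacing $\mu$ by $\mu\boxplus\sigma_s$ replaces $\nu$ and $\nu_a$ by $\nu\boxplus\sigma_{ns}$ and $\nu_a\boxplus\sigma_{ns}$. Letting $s\downarrow0$ and using \eqref{eq:smooth}, we obtain $\Sigma(\nu_a)\le\Sigma(\nu)$. This is \eqref{eq:many}.

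\medskip
\noindent\textbf{The equality case.} If $\mu$ is semicircular, then $\nu$ and $\nu_a$ are translates of each other, so equality holds. Conversely, assume that $\Sigma(\nu_a)=\Sigma(\nu)>-\infty$. Apply \eqref{eq:remainder} to $\mu\boxplus\sigma_s$ and let $s\downarrow0$. By \eqref{eq:smooth}, the left-hand side tends to $0$ and the integrand converges pointwise. The measure $\pi_b$ does not depend on $s$, so Fatou's lemma gives $\gamma_a(k^{-1}w)=\gamma(w)$ for almost every $(k,w)$. Averaging uniformly over $k$ shows that $\gamma$ agrees almost everywhere with a function of $|w|$.

For large $|w|$ we have $\gamma=1-np_\mu$, and by Lemma~\ref{lem:heights}(iii) and \eqref{eq:lift} the function $p_\mu$ is harmonic there and tends to $0$. Being radial, it equals $v|w|^{-2}$ for some $v\ge0$. Hence $F_\mu^{-1}(w)-w-v/w$ has zero imaginary part near $\infty$, so it is a real constant. If $v=0$, then $\mu$ is a point mass, which contradicts $\Sigma(\nu)>-\infty$. Therefore $v>0$ and $\mu$ is a translate of $\sigma_v$.
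\end{proof}

\begin{example}[The classical gap is unbounded]\label{ex:classical}
Let $X=Y+\varepsilon Z$, where $Y$ is uniform on $\{1,\dots,N\}$ and $Z$ is an independent standard Gaussian. Let $X'=Y'+\varepsilon Z'$ be an independent copy. Choose $a,b>0$ with $a^2+b^2=2$ and $a/b$ irrational. Then $aY+bY'$ is uniform on $N^2$ points, while $Y+Y'$ takes fewer than $2N$ values. The Gaussian parts of $aX+bX'$ and $X+X'$ have the same variance, so
\[
\lim_{\varepsilon\downarrow0}\bigl(H(aX+bX')-H(X+X')\bigr)\ge\log\frac N2 .
\]
Thus neither Theorem~\ref{thm:two} nor the upper bound in Theorem~\ref{thm:all} holds for Shannon's entropy, even for weights arbitrarily close to equal ones.
\end{example}

\section{A fractional Jensen inequality and arbitrary weights}\label{sec:jensen}

\subsection{The fractional Jensen inequality}

As in \cite{Pan}, we apply convexity under the integral sign. The additional difficulty here is that a law may have several heights at the same point.

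\begin{proof}[Proof of Theorem~\ref{thm:jensen}]
Let $\mu_i$ be the law of $X_i$ and put $t_A=\beta_A/\theta_A$. Fix $w\in\Cplus$, and write $p_i=p_{\mu_i}(w)$ and $p_A=\sum_{i\in A}p_i$. By \eqref{eq:formula}, \eqref{eq:Qp} and Lemma~\ref{lem:heights}(ii), it suffices to show that
\begin{equation}\label{eq:pointwise}
Q_{\mu_{[n]}}(w)\le\sum_A\theta_A(1-t_Ap_A)_+^2 .
\end{equation}

\medskip
\noindent\textbf{At most one height.} If $\mu_{[n]}$ has at most one height at $w$, the left-hand side is $(1-p_{[n]})_+^2$. The fractional partition property gives $1-p_{[n]}=\sum_A\theta_A(1-t_Ap_A)$, and \eqref{eq:pointwise} follows from the convexity of $u\mapsto u_+^2$.

\medskip
\noindent\textbf{Several heights.} Arrange the heights of each $\mu_i$ in nonincreasing order, $c^{(i)}_1\ge c^{(i)}_2\ge\cdots$. Say that $(j_1,\dots,j_n)$ \emph{survives} if $\sum_i(1-c^{(i)}_{j_i})<1$. The heights of $\mu_{[n]}$ correspond to the surviving tuples, and a tuple still survives when its entries are decreased.

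Two surviving tuples cannot differ in two coordinates. Indeed, by Lemma~\ref{lem:heights}(i), each such coordinate contributes at least $1$ to the total of their two sums, and this total is less than $2$. So only one coordinate can take values other than $1$ among the surviving tuples. After relabeling, assume it is the last one. With $c_j=c_j^{(n)}$ and $q=p_1+\dots+p_{n-1}$, we then have
\[
Q_{\mu_{[n]}}(w)=\sum_j(c_j-q)_+^2,\qquad c_1\ge c_2>q .
\]
Put $x=1-2q$ and $y=(2c_1-1)_+=(1-2p_n)_+$. Since $q<c_2\le1/2$ and $c_1\le1-c_2<1-q$, we have $0\le y\le x\le1$. The numbers $c_j$ are at most $(1+y)/2$ and have sum at most $1$, so they are weakly majorized by $\bigl(\frac{1+y}2,\frac{1-y}2\bigr)$. As $c\mapsto(c-q)_+^2$ is convex, nondecreasing and zero at $0$,
\begin{equation}\label{eq:major}
Q_{\mu_{[n]}}(w)\le\Bigl(\frac{x+y}2\Bigr)^2+\Bigl(\frac{x-y}2\Bigr)^2=\frac{x^2+y^2}2 .
\end{equation}

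Let $\phi_A=y$ if $n\in A$, and $\phi_A=x$ otherwise. The inequality $u_+^2\ge2\phi u-\phi^2$, valid for $\phi\ge0$, gives
\[
\sum_A\theta_A(1-t_Ap_A)_+^2\ge\sum_A\theta_A(2\phi_A-\phi_A^2)-2\sum_{i=1}^np_i\sum_{A\ni i}\beta_A\phi_A .
\]
The last double sum is at most $xq+yp_n$. Moreover, $\sum_{A\ni n}\theta_A\le\frac12\sum_{A\ni n}\beta_A=\frac12$, and $2\phi-\phi^2$ increases on $[0,1]$. The right-hand side is therefore at least
\[
\frac{2x-x^2}2+\frac{2y-y^2}2-2xq-2yp_n=\frac{x^2+y^2}2 .
\]
Together with \eqref{eq:major}, this proves \eqref{eq:pointwise}.
\end{proof}

For $t\ge1$, let $\mu^{(t)}=D_{t^{-1/2}}(\mu^{\boxplus t})$ denote the free central limit flow started at $\mu$.

\begin{corollary}\label{cor:flow}
Let $X_1,\dots,X_n$ be free with laws $\mu_1,\dots,\mu_n$. If $0<a_i^2\le1/2$ for all $i$ and $\sum_ia_i^2=1$, then
\[
\Sigma\Bigl(\sum_{i=1}^na_iX_i\Bigr)\ge\sum_{i=1}^na_i^2\,\Sigma\bigl(\mu_i^{(1/a_i^2)}\bigr).
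\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:jensen} to the variables $a_iX_i$ and the partition into singletons, with $\theta_{\{i\}}=a_i^2$. The law $(D_{a_i}\mu_i)^{\boxplus1/a_i^2}$ is $\mu_i^{(1/a_i^2)}$ or its reflection.
\end{proof}

Shlyakhtenko and Tao \cite[Theorem~1.6]{ST} proved that $\Sigma(\mu^{(t)})$ is nondecreasing in $t\ge1$ for $\mu\in\Pc$. For the weights it covers, Corollary~\ref{cor:flow} therefore sharpens the linear form $\Sigma(\sum_ia_iX_i)\ge\sum_ia_i^2\Sigma(X_i)$ of the free entropy power inequality. It also transfers lower bounds on the entropy of convolution powers to weighted sums with different laws.

\begin{corollary}\label{cor:sumdiff}
If $X$ and $X'$ are free and identically distributed, then $\Sigma(X-X')\ge\Sigma(X+X')$.
\end{corollary}

\begin{proof}
Take $n=2$ and $a_1=-a_2=1/\sqrt2$ in Corollary~\ref{cor:flow}.
\end{proof}

\begin{example}[Sharpness of the exponent $2$]\label{ex:threshold}
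Let $\mathbf b=\frac12(\delta_{-1}+\delta_1)$ and fix $\theta\in(1/2,1)$. We show that
\begin{equation}\label{eq:false}
\Sigma(\mu_1\boxplus\mu_2)\ge(1-\theta)\,\Sigma\bigl(\mu_1^{\boxplus1/(1-\theta)}\bigr)+\theta\,\Sigma\bigl(\mu_2^{\boxplus1/\theta}\bigr)
\end{equation}
fails for $\mu_1=\sigma_s$, $\mu_2=\mathbf b\boxplus\sigma_s$ and some small $s$. Voiculescu's formula for the free entropy dimension \cite[Section~6]{V94} states that, for $\rho\in\Pc$,
\[
\limsup_{s\downarrow0}\frac{\Sigma(\rho\boxplus\sigma_s)}{|\log\sqrt s\,|}=-\sum_{x\in\R}\rho(\{x\})^2 .
\]
The law $\mathbf b^{\boxplus1/\theta}$ has exactly two atoms, each of mass $1-\frac1{2\theta}$ \cite{BB04}. If \eqref{eq:false} held for all small $s$, we would get
\[
\frac12\le1-\theta+2\theta\Bigl(1-\frac1{2\theta}\Bigr)^2=\frac12-\frac{(2\theta-1)(1-\theta)}{2\theta},
\]
which is false.
\end{example}

\subsection{Arbitrary real weights}

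\begin{proof}[Proof of Theorem~\ref{thm:all}]
We keep the notation of Section~\ref{sec:equal}, so that $\Sigma(S_n)=\Sigma(\nu)-\frac12\log n$. The lower bound is trivial if some $a_i$ vanishes. Otherwise, apply Theorem~\ref{thm:jensen} to the variables $a_iX_i$ and the partition into singletons, with $\theta_{\{i\}}=1/n$. This gives
\[
\Sigma(\nu_a)\ge\frac1n\sum_i\Sigma(D_{a_i}\nu)=\Sigma(\nu)+\frac1n\sum_i\log|a_i|,
\]
which is the lower bound.

For the upper bound we may assume, by \eqref{eq:smooth}, that $\mu$ is smoothed. Take $\Xi$ and $L$ from Lemma~\ref{lem:support}. For real $t$,
\[
\frac{|t-\zeta|^2}{|1-\zeta|^2}=t+\frac{(1-t)|\zeta|^2+t(t-1)}{|1-\zeta|^2}.
\]
Using $\log u\le u-1$, then $t-1\le t(t-1)$ and $P_\Xi(1)\le1$, and finally \eqref{eq:firstorder}, we obtain
\[
2\bigl(L(t)-L(1)\bigr)\le(t-1)\bigl(1-P_\Xi(1)\bigr)+t(t-1)\,h_\Xi(1)\le\frac{t(t-1)}n .
\]
So \eqref{eq:support} with $k=1$ gives, for every nonzero $c\in\R^n$,
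\begin{equation}\label{eq:quadratic}
\Sigma(\nu_c)\le\Sigma(\nu)+\frac1n\sum_{i=1}^nc_i(c_i-1).
\end{equation}
Replacing $a$ by $-a$ does not change $\Sigma(\nu_a)$, so we may assume that $\sum_ia_i\ge0$. The choice $c=\sqrt{n/2}\;a$ in \eqref{eq:quadratic} then yields
\[
\Sigma(\nu_a)+\frac12\log\frac n2\le\Sigma(\nu)+\frac12,
\]
which is the upper bound.
\end{proof}

\begin{example}[Sharpness of the lower bound]\label{ex:rademacher}
For $a\ne0$, the equation $F_{D_a\mathbf b}(z)=z-a^2/z=w$ has two roots in $\Cplus$, and their sum is $w$. So for all but one value of $w$, the law $D_a\mathbf b$ has two heights, of the form $c$ and $1-c$. Let $c,1-c$ and $c',1-c'$ be the heights of $D_{a_1}\mathbf b$ and $D_{a_2}\mathbf b$. By Lemma~\ref{lem:heights}(ii),
\[
Q_{D_{a_1}\mathbf b\,\boxplus D_{a_2}\mathbf b}=(c+c'-1)^2+(c-c')^2=\tfrac12(2c-1)^2+\tfrac12(2c'-1)^2 .
\]
The right-hand side is the average of the functions $Q$ of the two laws $D_{a_i}(\mathbf b\boxplus\mathbf b)$. By \eqref{eq:formula}, the lower bound in \eqref{eq:all} is an equality for $n=2$ and $\mu=\mathbf b$. The arcsine law $\mathbf b\boxplus\mathbf b$ has entropy $0$, so two free Rademacher variables satisfy
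\[
\Sigma\bigl(\sqrt\lambda\,B+\sqrt{1-\lambda}\,B'\bigr)=\frac14\log\bigl(\lambda(1-\lambda)\bigr).
\]
This has a unique maximum at $\lambda=1/2$, in agreement with Theorem~\ref{thm:two}.
\end{example}

\begin{example}[The role of signs]\label{ex:signs}
Let $\mu$ be the free Poisson law with rate $1$ and jump size $1$. Here $F_\mu(z)=w$ is equivalent to $z=w+1+(w-1)^{-1}$. So $\mu$ has at most one height at each point, and $p_\mu(w)=\min(1,|w-1|^{-2})$. On $\Hq\setminus\R$ we get
\[
Q_{\mu\boxplus D_{-1}\mu}(w)=\bigl(1-p_\mu(w)-p_\mu(-w)\bigr)_+^2\le\tfrac12Q_{\mu\boxplus\mu}(w)+\tfrac12Q_{\mu\boxplus\mu}(-w),
\]
with strict inequality when $|w|$ is large and $\Re w\ne0$. Also $Q_{\mu\boxplus\mu}$ vanishes near $0$. By \eqref{eq:formula}, free copies $X,X'$ with law $\mu$ satisfy
\[
\Sigma(X-X')>\Sigma(X+X')>-\infty .
\]
The nonnegativity of the weights in Theorem~\ref{thm:many} therefore cannot be dropped, and the upper bound in Theorem~\ref{thm:all} needs a positive constant.
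\end{example}

\end{document}
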